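\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\HS}{\mathcal{L}^2_0}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Approximate Controllability of Stochastic Hemivariational Inequalities with a Surjective Control Operator: a Square-Root Condition on the Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
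We study stochastic evolution hemivariational inequalities with a multivalued diffusion in a Hilbert space, with controls and states adapted to the given Wiener process. We prove approximate controllability when the control operator is onto, the coefficients satisfy local bounds, and the diffusion has near each compact set a Hausdorff modulus of continuity $\mu$ with $\liminf_{r\to0}\mu(r)/\sqrt r=0$. No compactness of the semigroup, convexity of the diffusion or growth condition is needed. Moreover, the state can be kept almost surely in an arbitrarily thin tube around any continuous curve issuing from the initial state. If the state space has dimension at least two and the noise has sufficiently many components, the condition on $\mu$ is optimal: every other modulus admits a bounded single-valued diffusion for which no control has a solution. This disproves a theorem of Kumbhakar, Deeksha and Pandey as stated, and identifies the moduli for which it is true. For noise of infinite rank, we also show that our theorem fails for every control operator whose range has codimension at least two. We close with an application to heat and Schr\"odinger inclusions.
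\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question of control theory is which states a system can be made to reach. When the system is driven by noise, the controller knows only the past of that noise. A square-integrable control in the drift then cannot reach every random target exactly, and approximate controllability becomes the natural aim; see \cite{LZ}. Models of thermostats, semipermeable walls and frictional contact bring a second difficulty. Their energies are neither smooth nor convex, so they lead to hemivariational inequalities \cite{MOS}.

Both features are present in the problem
\begin{equation}\label{HV1}
\begin{cases}
\big\langle -q'(t)+Aq(t)+Bu(t)+\sigma(t)\frac{dW(t)}{dt},h\big\rangle+F^0(t,q(t);h)\ge0,\quad h\in X,\\
\sigma(t)\in\Sigma(t,q(t)),\quad t\in I=[0,a],\qquad q(0)=x_0 .
\end{cases}
\end{equation}
Here $X$ and $U$ are real separable Hilbert spaces, $A$ generates a $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on $X$, and $B\in\mathcal L(U,X)$. The symbol $F^0$ denotes the Clarke directional derivative of a locally Lipschitz function $F(t,\cdot)$. The process $W$ is a $Q$-Wiener process with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and the values of $\Sigma$ are sets of Hilbert--Schmidt operators. Problem \eqref{HV1} is \emph{approximately controllable} if, for all $x_0\in X$, $z\in L^2_{\mathcal F_a}(\Omega,X)$ and $\epsilon>0$, some control $u\in\LF(I,U)$ has an $\mathbb F$-adapted solution $q$ with
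\[
\E\norm{q(a)-z}^2<\epsilon .
\]

Linear stochastic systems with invertible $B$ are approximately controllable \cite[Theorem 3.3]{LZ}. For semilinear systems, the usual method combines a regularized controllability Gramian with a fixed point theorem, as in Mahmudov \cite{Mah}. Controllability of stochastic inclusions of Clarke type with a single-valued diffusion was studied in \cite{LiLu,LLB}. More recently, L\"u and Wang treated linear equations with a second control in the diffusion \cite{LW1}, and linear parabolic equations with an analytic noise coefficient and one localized control \cite{LW2}. Hern\'andez-Santamar\'{\i}a and Peralta \cite{HP} obtained null controllability of the heat equation for a class of Lipschitz noises, while Huang and Liu \cite{HL} showed that null controllability by one localized control can fail.

The closest work is that of Kumbhakar, Deeksha and Pandey. They assert in \cite[Theorem 4.1]{KDP} that \eqref{HV1} is approximately controllable if $T(t)$ is compact for $t>0$, $B$ is invertible, $\Sigma$ has closed convex values, $\Sigma(\cdot,x)$ has a measurable selection, $\Sigma(t,\cdot)$ has a weakly sequentially closed graph, and
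\begin{equation}\label{global}
\sup_{f\in\partial F(t,x)}\norm f^2+\sup_{\sigma\in\Sigma(t,x)}\norm\sigma^2\le\zeta(t)\quad\text{for all }x\in X,\qquad\zeta\in L^1(I).
\end{equation}
They also explain why their method does not reach coefficients of linear growth \cite[Remark 4.2]{KDP}.

Their argument has two gaps. First, the control \cite[(4.2)]{KDP} depends on the noise up to time $a$, so it need not be adapted. The problem of anticipating controls is also noted in \cite[Section 6]{JAM}. Second, compactness of $T(t)$ does not make stochastic convolutions relatively compact in $L^2(\Omega,X)$. Already for $X=\R$ and $A=0$, the variables $\int_0^a\sin(n\pi t/a)\,dW(t)$ are orthogonal and have equal norms.

We show that the validity of the assertion depends on the modulus of continuity $\mu$ of $\Sigma(t,\cdot)$ in the Hausdorff distance, through the condition
\begin{equation}\label{root}
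\liminf_{r\to0^+}\frac{\mu(r)}{\sqrt r}=0 .
\end{equation}
Our results are the following.
\begin{itemize}
\item[(a)] If $B$ is onto, the coefficients satisfy local bounds and \eqref{root} holds near compact sets, then \eqref{HV1} is approximately controllable (Theorem \ref{main}). The semigroup is arbitrary, the values of $\Sigma$ may be nonconvex and unbounded, and no growth condition replaces \eqref{global}. A time-independent $F$ need only be locally Lipschitz. The conclusion is also stronger: whole trajectories can be approximated in every $L^p$, $p<\infty$, and deterministic curves can be followed within $\epsilon$ almost surely.
\item[(b)] Suppose that $\dim X\ge2$ and that the rank of $Q$ is at least a certain absolute constant. If $\mu$ violates \eqref{root}, there is a bounded single-valued diffusion with modulus $\mu$ for which no control has a solution (Theorem \ref{sharp}). Hence \cite[Theorem 4.1]{KDP} is false as stated, and the continuity assumption that we add in (a) cannot be omitted. For diffusions that are measurable in time and have modulus $\mu$, that theorem is true exactly when \eqref{root} holds (Corollary \ref{iff}).
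\item[(c)] If $Q$ has infinite rank, then (a) fails for every $B$ whose range has codimension at least two (Theorem \ref{onto}). In particular, a dense range is not enough.
\end{itemize}

A surjective $B$ can cancel the drift, so the difficulty lies in the diffusion, on which the control does not act. In dimension two or more, condition \eqref{root} does not give pathwise uniqueness \cite{WY}. We therefore construct the control and the solution together. Noise of size $s$ can be confined to a ball of radius $r$ by a control of norm $O(s^2/r)$. Correcting an approximate solution at scale $r$ thus costs $O(\mu(r)^2/r)$, and \eqref{root} makes these costs summable along a sequence of scales.

Several ingredients have earlier sources. The confining feedback is a funnel controller in the sense of Ilchmann, Ryan and Sangwin \cite{IRS}; see \cite{BN} for a use of such controllers with Langevin dynamics. The successive choice of nearby selections follows Filippov's method, in the stochastic form of \cite{DF}. Kulik and Scheutzow \cite{KS} used the fact that a small drift compensates a diffusion mismatch above the H\"older exponent $1/2$ to prove uniqueness in law for nondegenerate equations. Equations without strong solutions and with continuous diffusion go back to Barlow \cite{Bar}, and our examples resemble the rough Brownian vector fields of Le Jan and Raimond \cite{LR}. The comparison of two highly correlated copies of the noise is Tsirelson's \cite{Tsi}. Here it must exclude a solution for all adapted controls at once.

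The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 fixes notation and recalls the tools we use.
\item[(2)] Section 3 defines solutions and lists the hypotheses.
\item[(3)] Section 4 proves the controllability theorem and the two nonexistence theorems.
\item[(4)] Section 5 treats heat and Schr\"odinger inclusions.
\item[(5)] Section 6 is an appendix containing four stochastic lemmas.
\end{itemize}

\section{Preliminaries}

\subsection{Stochastic Calculus}

Let $Q\ge0$ be a trace class operator on a separable Hilbert space $\mathcal K$, and let $W$ be a $Q$-Wiener process on a complete probability space $(\Omega,\mathcal F,\PP)$. We write $W=\sum_j\beta_jQ^{1/2}e_j$, where the $e_j$ are orthonormal eigenvectors of $Q$ with positive eigenvalues. The family $\beta=(\beta_j)$ consists of independent real Brownian motions, their number is the rank of $Q$, and they generate $\mathbb F$. Let $\HS$ be the space of Hilbert--Schmidt operators from $Q^{1/2}\mathcal K$ to $X$. An element $\sigma\in\HS$ is specified by writing $\sigma\,dW=\sum_j\sigma^j\,d\beta_j$ with $\sigma^j\in X$, and then $\norm\sigma^2=\sum_j\|\sigma^j\|^2$. By $\LF(I,Y)$ we denote the space of progressively measurable $Y$-valued processes that are square integrable on $I\times\Omega$. For processes, ``a.e.'' refers to $dt\otimes\PP$.

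Let $v\in\LF(I,X)$ and $\sigma\in\LF(I,\HS)$. A continuous adapted process $q$ satisfies
\begin{equation}\label{mild}
q(t)=T(t)x_0+\int_0^tT(t-\tau)v(\tau)\,d\tau+\int_0^tT(t-\tau)\sigma(\tau)\,dW(\tau),\quad t\in I,
\end{equation}
if and only if, for all $h\in D(A^*)$ and $t\in I$,
\begin{equation}\label{weak}
\langle q(t),h\rangle=\langle x_0,h\rangle+\int_0^t\big(\langle q,A^*h\rangle+\langle v,h\rangle\big)\,d\tau+\int_0^t\langle h,\sigma\,dW\rangle ;
\end{equation}
see \cite[Chapter 6]{DZ}. In that case $\sup_t\E\norm{q(t)}^2<\infty$. By \eqref{weak}, the pair $(A,v)$ may be replaced by $(A-\gamma,v+\gamma q)$ for any real $\gamma$. We fix $\gamma\ge0$ and $M\ge1$ such that
\[
S(t)=e^{-\gamma t}T(t)\quad\text{satisfies}\quad\norm{S(t)}\le M\quad\text{for all }t\ge0 .
\]

\begin{definition}
For a positive function $s\in L^2(I)$, let $\mathcal A_s$ be the set of $\psi\in\LF(I,\HS)$ with $\norm{\psi(t)}\le s(t)$ a.e. A \emph{causal map} $\mathcal D$ on $\mathcal A_s$ assigns to each $\psi$ a continuous adapted $X$-valued process $\mathcal D\psi$ starting at $0$, with the following property. If $\tau\le a$ is a stopping time and $\psi=\psi'$ a.e. on $[0,\tau)$, then almost surely $\mathcal D\psi=\mathcal D\psi'$ on $[0,\tau]$.
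\end{definition}

\subsection{Multivalued Maps}

We write $d_H$ for the Hausdorff distance between nonempty closed sets. A \emph{modulus} is a nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=\mu(0^+)=0$.

Let $\Gamma$ be a multimap from a measurable space to a separable Hilbert space $Y$, with nonempty closed values. It is \emph{measurable} if $\dist(y,\Gamma(\cdot))$ is measurable for each $y\in Y$. Such a multimap has a sequence of measurable selections that is dense in each of its values \cite[Theorem III.9]{CV}. Taking at each point the first suitable member of this sequence gives the next lemma.

\begin{lemma}\label{select}
If $\Gamma$ is measurable and $s$ is a measurable real function, then $\Gamma$ has a measurable selection $g$ with $\norm g<s$ at every point where $\dist(0,\Gamma)<s$.
\end{lemma}

\subsection{Nonsmooth Analysis}

Throughout the paper, $F:I\times X\to\R$ is Borel in $t$ and locally Lipschitz in $x$. Its Clarke derivative and subdifferential are
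\begin{gather*}
F^0(t,x;h)=\limsup_{x'\to x,\ \delta\to0^+}\frac{F(t,x'+\delta h)-F(t,x')}{\delta},\\
\partial F(t,x)=\{f\in X:\langle f,h\rangle\le F^0(t,x;h)\text{ for all }h\in X\}.
\end{gather*}
The set $\partial F(t,x)$ is nonempty, convex and weakly compact, with support function $F^0(t,x;\cdot)$ \cite[Proposition 2.1.2]{Cla}. Hence
\[
\dist(y,\partial F(t,x))=\sup_{\norm h\le1}\big(\langle y,h\rangle-F^0(t,x;h)\big).
\]
Both this supremum and the upper limit above can be taken over countable dense sets. Thus $\partial F$ is Borel measurable on $I\times X$, and we fix a Borel selection $f_*(t,x)\in\partial F(t,x)$.

\subsection{Two Embedding Results}

\begin{lemma}\label{assouad}
There are an integer $m$, constants $c,C>0$ and a bounded, nowhere vanishing map $\phi:\R^2\to\R^m$ such that
\[
|\phi(y)-\phi(y')|^2\le C\min\{|y-y'|,1\}\quad\text{for all }y,y',
\]
and $|\phi(y)-\phi(y')|^2\ge c|y-y'|$ whenever $|y-y'|\le1/2$.
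\end{lemma}

\begin{proof}
By Assouad's theorem \cite{Ass}, if $d$ is a doubling metric, then the space with metric $\sqrt d$ has a bi-Lipschitz embedding into a Euclidean space. Apply this to the flat torus $\R^2/\mathbb Z^2$, lift the embedding to $\R^2$, and append a coordinate equal to $1$.
\end{proof}

\begin{lemma}\label{schoenberg}
For each $b>0$ there is a nowhere vanishing map $\phi:X\to\ell^2$ with $\norm{\phi(0)}=1$ and
\[
\norm{\phi(x)-\phi(x')}^2=\big(\norm{x-x'}^2+b^2\big)^{1/2}-b .
\]
\end{lemma}

\begin{proof}
The right side equals
\[
\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-\tau\norm{x-x'}^2}\big)e^{-\tau b^2}\tau^{-3/2}\,d\tau .
\]
Gaussian kernels are positive definite, so this kernel is conditionally negative definite. It vanishes on the diagonal. By Schoenberg's theorem \cite{Sch}, such a kernel is the squared distance of a map into a Hilbert space. The map is continuous, so its range is separable. Translate it to vanish at $0$ and append a coordinate equal to $1$.
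\end{proof}

\section{Concepts of Solutions}

As in \cite{KDP}, we approach \eqref{HV1} through the inclusion
\begin{equation}\label{HV2}
dq\in\big(Aq+Bu+\partial F(t,q)\big)\,dt+\Sigma(t,q)\,dW,\qquad q(0)=x_0 .
\end{equation}

\begin{definition}
Let $u\in\LF(I,U)$. A continuous $\mathbb F$-adapted process $q$ is a \emph{solution} of \eqref{HV2} if there are $f\in\LF(I,X)$ and $\sigma\in\LF(I,\HS)$ such that $f(t)\in\partial F(t,q(t))$ and $\sigma(t)\in\Sigma(t,q(t))$ a.e., and \eqref{mild} holds with $v=Bu+f$.
\end{definition}

By \eqref{weak} and the definition of $\partial F$, a solution satisfies
\[
\langle x_0-q(t),h\rangle+\int_0^t\big(\langle q,A^*h\rangle+\langle Bu,h\rangle+F^0(\tau,q;h)\big)\,d\tau+\int_0^t\langle h,\sigma\,dW\rangle\ge0
\]
for all $h\in D(A^*)$ and $t\in I$. This is the meaning of \eqref{HV1} in \cite{KDP}. When $F=0$, testing with $h$ and $-h$ shows that the two problems have the same solutions.

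Our hypotheses are the following.
\begin{itemize}
\item[($\mathcal T$)] $A$ generates a $C_0$-semigroup on $X$. This is assumed throughout.
\item[(B)] The operator $B\in\mathcal L(U,X)$ is onto.
\item[(F)] Each point of $X$ has a neighbourhood $O$ and a function $\ell\in L^2(I)$ such that $\norm f\le\ell(t)$ for all $t\in I$, $x\in O$ and $f\in\partial F(t,x)$.
\item[($\Sigma1$)] The multimap $\Sigma:I\times X\multimap\HS$ has nonempty closed values, is Borel measurable in $t$, and is $d_H$-continuous in $x$.
\item[($\Sigma2$)] For each compact set $K\subset X$ there are an open set $O\supset K$, a function $k\in L^4(I)$ with $k\ge1$, and a modulus $\mu$ satisfying \eqref{root}, such that for $t\in I$ and $x,x'\in O$,
\begin{align}
\dist(0,\Sigma(t,x))&\le k(t),\label{size}\\
d_H(\Sigma(t,x),\Sigma(t,x'))&\le k(t)\,\mu(\norm{x-x'}).\label{mod}
\end{align}
\end{itemize}

\begin{remark}
If $F$ does not depend on $t$, then (F) is automatic. If $\Sigma$ does not depend on $t$ and has nonempty closed values, then ($\Sigma1$) and ($\Sigma2$) hold as soon as $\Sigma$ is locally H\"older continuous for $d_H$ with an exponent greater than $1/2$. An exceptional null set of times does no harm, since we may put $F=0$ and $\Sigma=\{0\}$ there.
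\end{remark}

Under ($\Sigma1$), the function $\dist(\sigma,\Sigma(t,x))$ is Borel in $t$ and continuous in $(x,\sigma)$. It is therefore jointly Borel.

We call $(q,v,\sigma)$ an \emph{admissible triple} if $q$ is continuous and adapted, $v\in\LF(I,X)$, $\sigma\in\LF(I,\HS)$, and \eqref{mild} holds with $S$ in place of $T$.

\begin{lemma}\label{reduce}
Assume {\rm(B)}. Let $(q,v,\sigma)$ be an admissible triple such that $\sigma(t)\in\Sigma(t,q(t))$ a.e. and $f=f_*(\cdot,q)$ belongs to $\LF(I,X)$. Then $q$ is a solution of \eqref{HV2} for the control
\[
u=B^*(BB^*)^{-1}(v-\gamma q-f)\in\LF(I,U).
\]
\end{lemma}

\begin{proof}
Since $B$ is onto, $BB^*$ has a bounded inverse, and $Bu+f=v-\gamma q$. The claim follows from the equivalence of \eqref{mild} and \eqref{weak}.
\end{proof}

\section{Approximate Controllability Results}

Our main result is the following.

\begin{theorem}\label{main}
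Assume {\rm($\mathcal T$), (B), (F), ($\Sigma1$)} and {\rm($\Sigma2$)}. Let $x_0\in X$, $\epsilon>0$ and $1\le p<\infty$. In each of the following cases, there are a control $u\in\LF(I,U)$ and a corresponding solution $q$ of \eqref{HV2} with the stated property.
\begin{itemize}
\item[(i)] Given an adapted process $y$ with $y(0)=x_0$ whose paths lie in a fixed compact subset of $C(I,X)$,
\[
\sup_{t\in I}\norm{q(t)-y(t)}\le\epsilon\quad\text{almost surely}.
\]
\item[(ii)] Given a continuous adapted process $y$ with $y(0)=x_0$ and $\E\sup_t\norm{y(t)}^p<\infty$,
\[
\E\sup_{t\in I}\norm{q(t)-y(t)}^p<\epsilon .
\]
\item[(iii)] Given $z\in L^p_{\mathcal F_a}(\Omega,X)$, we have $\E\norm{q(a)-z}^p<\epsilon$.
\end{itemize}
In particular, \eqref{HV2} and \eqref{HV1} are approximately controllable.
\end{theorem}

The main part of the proof is the passage from an approximate solution to an exact one.

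\begin{proposition}\label{correct}
Assume {\rm($\Sigma1$)}. Suppose that \eqref{mod} holds on an open set $O$, with $1\le k\in L^4(I)$ and a modulus $\mu$ satisfying \eqref{root}. Let $(q_0,v_0,\sigma_0)$ be an admissible triple and let $\epsilon,c>0$. Suppose that almost surely the closed ball of radius $\epsilon$ about $q_0(t)$ lies in $O$ for all $t$, and that
\[
\dist\big(\sigma_0(t),\Sigma(t,q_0(t))\big)\le c\,k(t)\quad\text{a.e.}
\]
Then there is an admissible triple $(q,v,\sigma)$ such that $\sigma(t)\in\Sigma(t,q(t))$ a.e. and $\sup_t\norm{q(t)-q_0(t)}\le\epsilon$ almost surely.
\end{proposition}

\begin{proof}
\textbf{(STEP-I)} We choose the scales. Put $r_0=\epsilon/2$ and $c_0=\max\{c,\mu(r_0)\}$. By \eqref{root}, for each $n\ge1$ there is $r_n\in(0,2^{-n-1}\epsilon]$ with
\[
\mu(r_n)\le c_n:=(2^{-n}r_n)^{1/2}.
\]
Then
\begin{equation}\label{sums}
\sum_{n\ge0}r_n\le\epsilon,\qquad\sum_{n\ge0}c_n<\infty,\qquad\sum_{n\ge0}\frac{c_n^2}{r_n}<\infty .
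\end{equation}
We shall construct admissible triples $(q_n,v_n,\sigma_n)$ satisfying
\begin{equation}\label{induct}
\sup_t\norm{q_n(t)-q_0(t)}\le\sum_{j<n}r_j\ \text{ a.s.},\qquad
\dist\big(\sigma_n,\Sigma(\cdot,q_n)\big)\le c_nk\ \text{ a.e.}
\end{equation}
For $n=0$ this is the hypothesis.

\textbf{(STEP-II)} Suppose that \eqref{induct} holds for some $n$. Let $\mathcal V=\{x:\norm x<r_n\}$ and $s=3c_nk$. Since $q_n(t)+\mathcal V\subset O$, estimate \eqref{mod} shows that, for a.e. $(t,\omega)$ and all $x\in\mathcal V$,
\[
\dist\big(\sigma_n(t),\Sigma(t,q_n(t)+x)\big)\le c_nk(t)+\mu(r_n)k(t)<s(t).
\]
The multimap $(t,\omega,x)\mapsto\Sigma(t,q_n(t)+x)-\sigma_n(t)$ is measurable for the product of the progressive $\sigma$-field and $\mathcal B(\mathcal V)$. By Lemma \ref{select}, it has a measurable selection $g$ with $\norm{g(t,\omega,x)}\le s(t)$ for a.e. $(t,\omega)$ and all $x\in\mathcal V$.

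Let $\mathcal D$ be the causal map of Lemma \ref{funnel} for this $s$ and for $r=r_n$. Its values are $\mathcal V$-valued processes. Lemma \ref{euler} gives a $\mathcal V$-valued progressively measurable process $\xi$ such that $\psi=g(\cdot,\xi)$ and $D=\mathcal D\psi$ satisfy $\norm{D-\xi}\le r_{n+1}$ a.e. Let $w$ be the drift associated with $\psi$ in Lemma \ref{funnel}, and set
\[
q_{n+1}=q_n+D,\qquad v_{n+1}=v_n+w,\qquad\sigma_{n+1}=\sigma_n+\psi .
\]
This triple is admissible. With $C$ depending only on $M$,
\begin{equation}\label{incr}
\begin{gathered}
\sup_t\norm{q_{n+1}(t)-q_n(t)}\le r_n\ \text{ a.s.},\qquad\norm{\sigma_{n+1}-\sigma_n}\le3c_nk\ \text{ a.e.},\\
\norm{v_{n+1}-v_n}_{\LF(I,X)}\le C\norm k_{L^4(I)}^2\frac{c_n^2}{r_n}.
\end{gathered}
\end{equation}
Moreover $\sigma_{n+1}\in\Sigma(\cdot,q_n+\xi)$. The points $q_n+\xi$ and $q_{n+1}$ lie in $O$ and are at distance at most $r_{n+1}$. By \eqref{mod},
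\[
\dist\big(\sigma_{n+1},\Sigma(\cdot,q_{n+1})\big)\le\mu(r_{n+1})k\le c_{n+1}k\quad\text{a.e.}
\]
This proves \eqref{induct} for $n+1$.

\textbf{(STEP-III)} By \eqref{sums} and \eqref{incr}, almost surely $q_n$ converges uniformly on $I$ to a continuous adapted process $q$ with $\sup_t\norm{q(t)-q_0(t)}\le\epsilon$. Also $v_n\to v$ in $\LF(I,X)$, and $\sigma_n\to\sigma$ both a.e. and in $\LF(I,\HS)$. The It\^o isometry allows us to pass to the limit in the mild formula, so $(q,v,\sigma)$ is admissible. Finally, \eqref{induct} and the continuity of $\Sigma(t,\cdot)$ give $\dist(\sigma,\Sigma(\cdot,q))=0$ a.e. The values of $\Sigma$ are closed, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{(STEP-I)} Let $y$ be as in (i), with paths in the compact set $\mathcal Y\subset C(I,X)$. For $\lambda>0$ put
\begin{equation}\label{ylambda}
y_\lambda(t)=e^{-\lambda t}S(t)y(0)+\int_0^t\lambda e^{-\lambda\tau}S(\tau)y(t-\tau)\,d\tau .
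\end{equation}
This is the mild solution for the generator $A-\gamma-\lambda$ and the forcing term $\lambda y$. Hence $(y_\lambda,\lambda(y-y_\lambda),0)$ is an admissible triple. We have
\[
y_\lambda(t)-y(t)=\int_0^\infty\lambda e^{-\lambda\tau}\big[S(\tau\wedge t)\,y\big(t-(\tau\wedge t)\big)-y(t)\big]\,d\tau .
\]
The functions in $\mathcal Y$ are equicontinuous and take their values in one compact set. The bracket is therefore bounded, and it tends to $0$ as $\tau\to0$, uniformly in $t$ and over $\mathcal Y$. We fix $\lambda$ so large that $\sup_t\norm{y_\lambda(t)-y(t)}\le\epsilon/2$ for all paths. Since \eqref{ylambda} defines a continuous operator on $C(I,X)$, the values of $y_\lambda$ lie in a deterministic compact set $K$.

\textbf{(STEP-II)} Take $O$, $k$ and $\mu$ from ($\Sigma2$) for this $K$. By (F) and a finite covering of $K$, we may shrink $O$ so that $\norm{f_*(t,x)}\le\ell(t)$ on $I\times O$ for some $\ell\in L^2(I)$. Choose $\epsilon'\in(0,\epsilon/2]$ such that the closed $\epsilon'$-neighbourhood of $K$ lies in $O$. By \eqref{size}, Proposition \ref{correct} applies to the triple of STEP-I with $c=1$ and radius $\epsilon'$. The resulting process $q$ stays in $O$, so $f_*(\cdot,q)\in\LF(I,X)$. Lemma \ref{reduce} now gives (i).

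\textbf{(STEP-III)} Let $y$ be as in (ii), and put $t_j=ja/n$. Let $y^n$ be the piecewise affine process with $y^n(0)=x_0$ and $y^n(t_{j+1})=y(t_j)$ for $0\le j<n$. It is adapted, and $y^n\to y$ in $L^p(\Omega,C(I,X))$ by dominated convergence. Approximate each $y(t_j)$ in $L^p$ by a simple $\mathcal F_{t_j}$-measurable variable. We obtain adapted processes that start at $x_0$, have finitely many paths, and approximate $y$ in $L^p(\Omega,C(I,X))$. Part (i) applies to them, and (ii) follows.

\textbf{(STEP-IV)} The $\sigma$-field $\mathcal F_a$ is generated by $\bigcup_{b<a}\mathcal F_b$. Hence $z$ can be approximated in $L^p$ by a simple $\mathcal F_b$-measurable variable $z'$ with $b<a$. Applying (i) to
\begin{equation}\label{segment}
y(t)=x_0+\frac{(t-b)^+}{a-b}(z'-x_0)
\end{equation}
proves (iii).
\end{proof}

We next show that \eqref{root} cannot be weakened. Let $m$ be the integer of Lemma \ref{assouad}.

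\begin{theorem}\label{sharp}
Suppose that $\dim X\ge2$ and $2m\le\operatorname{rank}Q\le\infty$. Let $A$ satisfy {\rm($\mathcal T$)}, and let $\mu$ be a modulus for which \eqref{root} fails. Then there is a bounded map $\sigma_*:X\to\HS$, continuous from the weak topology to the norm topology, such that
\[
\norm{\sigma_*(x)-\sigma_*(x')}\le\mu(\norm{x-x'}),\qquad x,x'\in X,
\]
and \eqref{HV2} with $\Sigma(t,x)=\{\sigma_*(x)\}$ has no solution for any $B$, $F$, $x_0$ and $u\in\LF(I,U)$.
\end{theorem}

\begin{proof}
\textbf{(STEP-I)} We first describe the correlated copies, which are also used in the next proof. On the product of two copies of the filtered probability space, let $\beta$ and $\tilde\beta$ be the two independent families of Brownian motions. For $1/2\le\rho<1$ put
\[
\beta^\rho=\rho\beta+\sqrt{1-\rho^2}\,\tilde\beta .
\]
This is a family of independent Brownian motions for the product filtration. An $\mathcal F_a$-measurable variable $\Xi$ with values in a separable Banach space is almost surely a Borel function of $\beta$. Let $\Xi^\rho$ be the same function of $\beta^\rho$. If $\Xi$ is integrable, then
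\begin{equation}\label{stable}
\E\norm{\Xi-\Xi^\rho}\to0\quad\text{as }\rho\to1 .
\end{equation}
Indeed, this holds for bounded continuous functions of $\beta$ by dominated convergence. Such functions are dense in $L^1$, and $\Xi\mapsto\Xi^\rho$ is a linear isometry.

Suppose that $q$ solves \eqref{HV2} with a continuous single-valued diffusion, a control $u$ and a selection $f$. Regard $q$ as a random continuous function, and $u,f$ as random integrable functions. Then $(q^\rho,u^\rho,f^\rho,\beta^\rho)$ has the law of $(q,u,f,\beta)$ and is adapted to the filtration of $\beta^\rho$. It satisfies \eqref{weak} with the noise $\beta^\rho$, because the stochastic integral of a continuous adapted process is a limit in probability of Riemann sums. By \eqref{stable}, as $\rho\to1$,
\begin{equation}\label{small}
\E\norm{q(a)-q^\rho(a)}+\E\int_0^a\big(\norm{q-q^\rho}+\norm{u-u^\rho}+\norm{f-f^\rho}\big)\,dt\to0 .
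\end{equation}

\textbf{(STEP-II)} Choose orthonormal vectors $h^1,h^2\in D(A^*)$, and let $Px=(\langle x,h^1\rangle,\langle x,h^2\rangle)$. Choose two disjoint $m$-tuples $\beta^{(1)},\beta^{(2)}$ from $\beta$. With $\phi$ from Lemma \ref{assouad}, define
\[
\sigma_*(x)\,dW=\sum_{i=1}^2h^i\,\langle\phi(Px),d\beta^{(i)}\rangle .
\]
Then $\norm{\sigma_*(x)-\sigma_*(x')}^2=2|\phi(Px)-\phi(Px')|^2$. Since $\mu$ is nondecreasing and violates \eqref{root}, we have $\mu(r)^2\ge c'\min\{r,1\}$ for some $c'>0$. After multiplying $\phi$ by a small positive constant, and changing $c$ and $C$ accordingly, $\sigma_*$ has modulus $\mu$. It is bounded, and it is weak-to-norm continuous because $P$ has finite rank.

\textbf{(STEP-III)} Suppose that a solution $q$ exists, and put $y=P(q-q^\rho)$. By \eqref{weak}, $y$ is a planar It\^o process starting at $0$. Its drift $b$ has components
\[
b^i=\langle q-q^\rho,A^*h^i\rangle+\langle B(u-u^\rho)+f-f^\rho,h^i\rangle .
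\]
Since the two $m$-tuples are disjoint, $d\langle y^i,y^j\rangle=\delta_{ij}\alpha\,dt$, where
\begin{equation}\label{alpha}
\alpha=\rho\,|\phi(Pq)-\phi(Pq^\rho)|^2+(1-\rho)\big(|\phi(Pq)|^2+|\phi(Pq^\rho)|^2\big)>0 .
\end{equation}
Where $|y|\le1/2$, we have $\alpha\ge c|y|/2$ and $(1+|y|)^{-2}\ge4/9$. Lemma \ref{planar} with $r=1$ gives
\[
\frac c9\int_0^a\PP\big(|y(t)|\le\tfrac12\big)\,dt\le\E|y(a)|^{1/2}+\E\int_0^a|b|\,dt .
\]
Let $\rho\to1$. By \eqref{small}, the right side tends to $0$ and the left side tends to $ca/9$. This is a contradiction.
\end{proof}

With $F=0$, $B=\mathrm{Id}$ and a compact semigroup, this example satisfies all hypotheses of \cite[Theorem 4.1]{KDP}. One may take $X=\R^2$ and $A=0$, or the Dirichlet heat semigroup on an interval. We can now say for which moduli that theorem is true.

\begin{corollary}\label{iff}
Assume {\rm($\mathcal T$)} and {\rm(B)}, and suppose that $\dim X\ge2$ and $\operatorname{rank}Q\ge2m$. For a modulus $\mu$, the following are equivalent.
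\begin{itemize}
\item[(i)] Condition \eqref{root} holds.
\item[(ii)] Problem \eqref{HV1} is approximately controllable for all $F$ and $\Sigma$ satisfying \eqref{global}, {\rm($\Sigma1$)} and $d_H(\Sigma(t,x),\Sigma(t,x'))\le\mu(\norm{x-x'})$ for $t\in I$ and $x,x'\in X$.
\item[(iii)] The conclusion of {\rm(ii)} holds for those $\Sigma$ that also have convex values and a weakly sequentially closed graph in $x$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{sharp}. Assume (i). Since $\sqrt\zeta$ need not belong to $L^4(I)$, we use a different initial triple in Proposition \ref{correct}.

Take $y$ as in \eqref{segment}, with $z'$ close to $z$ in $L^2$, and define $y_\lambda$ by \eqref{ylambda}. Put $s=1+\sqrt\zeta$. By Lemma \ref{chain}, with $\gamma+\lambda$ in place of $\gamma$, the formula
\[
\mathcal D\psi(t)=\int_0^te^{-\lambda(t-\tau)}S(t-\tau)\psi(\tau)\,dW(\tau)
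\]
defines a causal map on $\mathcal A_s$. Apply Lemma \ref{euler} with $\mathcal V=X$, $\delta=1$ and a measurable selection $g$ of $\Sigma(t,y_\lambda(t)+x)$. For the resulting $\psi$, put $q_0=y_\lambda+\mathcal D\psi$. The triple $(q_0,\lambda(y-q_0),\psi)$ is admissible, and $\dist(\psi,\Sigma(\cdot,q_0))\le\mu(1)$ a.e. Furthermore,
\[
\E\norm{q_0(a)-y_\lambda(a)}^2\le M^2\int_0^ae^{-2\lambda(a-\tau)}s(\tau)^2\,d\tau\to0\quad\text{as }\lambda\to\infty .
\]
Thus $q_0(a)\to z'$ in $L^2$. Fix a large $\lambda$ and apply Proposition \ref{correct} with $O=X$, $k=1$ and a small radius. Lemma \ref{reduce}, which applies by \eqref{global}, gives (ii).
\end{proof}

Finally, we examine hypothesis (B). Codimension is meant in the algebraic sense. The range of a bounded operator is closed whenever it has finite codimension, so the next theorem covers every $B$ that has dense range and is not onto.

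\begin{theorem}\label{onto}
Let $A$ satisfy {\rm($\mathcal T$)}. Suppose that $Q$ has infinite rank and that $B(U)$ has codimension at least two in $X$. Then there is a map $\sigma_*:X\to\HS$ with a global modulus of continuity $\mu(r)=o(\sqrt r)$ as $r\to0$, such that \eqref{HV2} with $F=0$ and $\Sigma(t,x)=\{\sigma_*(x)\}$ has no solution for any $x_0$ and $u\in\LF(I,U)$. These data satisfy {\rm(F), ($\Sigma1$)} and {\rm($\Sigma2$)}.
\end{theorem}

\begin{proof}
\textbf{(STEP-I)} We construct linear isometries $J_n:\R^2\to X$ and operators $P_n:X\to\R^2$, $n\ge1$, such that $P_n^*(\R^2)\subset D(A^*)$ and
\begin{equation}\label{planes}
\norm{P_n}\le2,\qquad\norm{P_nB}\le4^{-n},\qquad P_nJ_n=\mathrm{Id},\qquad P_nJ_j\in\{0,\mathrm{Id}\}\ \text{ for all }j .
\end{equation}

Suppose first that the codimension is infinite. For each $\delta>0$, the spectral subspace of $BB^*$ for $[0,\delta]$ has infinite dimension, because its orthogonal complement lies in $B(U)$. Given finitely many orthonormal vectors of $D(A^*)$, we can therefore find a unit vector orthogonal to them on which $B^*$ is as small as we wish. Approximate it by a vector of $D(A^*)$ and orthonormalize. By induction we obtain an orthonormal system $\{h_n^i:n\ge1,\ i=1,2\}\subset D(A^*)$ with $\|B^*h_n^i\|\le4^{-n}/2$. Let $J_n$ send the standard basis to $h_n^1,h_n^2$, and put $P_n=J_n^*$.

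If the codimension is finite, then $B(U)$ is closed and $\dim\ker B^*\ge2$. Take all $J_n$ equal to one isometry $J:\R^2\to\ker B^*$. Approximate $J^*$ in norm by operators $\tilde P$ with $\tilde P^*(\R^2)\subset D(A^*)$. Since $J^*B=0$, the operator $P_n=(\tilde PJ)^{-1}\tilde P$ satisfies \eqref{planes} when the approximation is close enough.

\textbf{(STEP-II)} Put $N_n=1+\norm{A^*P_n^*}$ and $c_n=2^{-n}/6$. Choose a strictly decreasing sequence $r_n\to0$ with
\begin{equation}\label{radii}
2N_n^{3/2}(r_n/c_n)^{1/2}\le4^{-n}.
\end{equation}
In particular $2N_n\sqrt{r_n}\le4^{-n}$. Let $\phi_n$ be the map of Lemma \ref{schoenberg} for $b=r_{n+1}$, and write $\Theta_n(r)=(r^2+r_{n+1}^2)^{1/2}-r_{n+1}$. Then
\[
\Theta_n(r)\le\min\{r,r^2/r_{n+1}\},\qquad\Theta_n(r)\ge r/3\quad\text{for }r\ge r_{n+1}.
\]
Split $\beta$ into disjoint infinite families $\beta^{(n,i)}$, and define
\[
\sigma_*(x)\,dW=\sum_{n\ge1}2^{-n/2}J_n\Big(\langle\phi_n(x),d\beta^{(n,1)}\rangle,\langle\phi_n(x),d\beta^{(n,2)}\rangle\Big).
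\]
We have $\norm{\sigma_*(0)}^2=2$ and $\norm{\sigma_*(x)-\sigma_*(x')}=\mu(\norm{x-x'})$, where $\mu(r)^2=2\sum_n2^{-n}\Theta_n(r)$. By dominated convergence, $\mu(r)^2=o(r)$ as $r\to0$.

\textbf{(STEP-III)} Suppose that a solution $q$ exists. Form $q^\rho$ and $u^\rho$ as in the proof of Theorem \ref{sharp}, and put $R(t)=\norm{q(t)-q^\rho(t)}$. By \eqref{small},
\[
\eta(\rho):=\E R(a)^{1/2}+\E\int_0^a\big(R+R^{1/2}+\norm{u-u^\rho}\big)\,dt\to0\quad\text{as }\rho\to1 .
\]
Fix $n$ and let $y=P_n(q-q^\rho)$. By \eqref{weak} and \eqref{planes}, its drift $b$ satisfies
\[
|b|\le N_nR+4^{-n}\norm{u-u^\rho}.
\]
Since each $P_nJ_j$ is $0$ or $\mathrm{Id}$, we again have $d\langle y^i,y^{i'}\rangle=\delta_{ii'}\alpha\,dt$. Here $\alpha$ is a sum of terms of the form \eqref{alpha} with weights $2^{-j}$, and the term $j=n$ is present. Hence $\alpha>0$, and $\alpha\ge c_nR$ wherever $R\ge r_{n+1}$. Lemma \ref{planar} shows that $y\ne0$ a.e., and therefore $R>0$ a.e.

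Put $\kappa=r_n/(r_n+|y|)$. We claim that
\begin{equation}\label{absorb}
\kappa N_nR\le\frac{\alpha\kappa^2}{4|y|}+4^{-n}\big(R+R^{1/2}\big).
\end{equation}
If $R<r_{n+1}$, the left side is at most $N_n\sqrt{r_n}\,R^{1/2}\le4^{-n}R^{1/2}$. If $R\ge r_{n+1}$ and $\kappa\ge4N_n|y|/c_n$, it is at most the first term on the right. In the remaining case $\kappa<4N_n|y|/c_n$. Together with $\kappa\le r_n/|y|$ this gives $\kappa^2\le4N_nr_n/c_n$, so $\kappa N_n\le4^{-n}$ by \eqref{radii}. This proves \eqref{absorb}.

\textbf{(STEP-IV)} Apply Lemma \ref{planar} with $r=r_n$. The left side of its estimate is finite, so the first term on the right of \eqref{absorb} can be absorbed. Since $\sqrt{r_n|y(a)|}\le4^{-n}R(a)^{1/2}$, we obtain
\[
\frac14\,\E\int_0^a\frac{\alpha\kappa^2}{|y|}\,dt\le4^{-n}\eta(\rho).
\]
Where $r_{n+1}\le R<r_n$, we have $|y|\le2R$ and $\kappa\ge1/3$, so that $\alpha\kappa^2/|y|\ge c_n/18$. Consequently,
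\[
\int_0^a\PP\big(r_{n+1}\le R(t)<r_n\big)\,dt\le432\cdot2^{-n}\eta(\rho).
\]
Summing over $n$ and using $R>0$ a.e., we find $\int_0^a\PP(R(t)<r_1)\,dt\le432\,\eta(\rho)$. As $\rho\to1$, the left side tends to $a$ and the right side to $0$. This is a contradiction.
\end{proof}

\begin{remark}
Suppose that $B(U)$ has codimension one, so that $B(U)=h^\perp$ with $\norm h=1$. If $h\in D(A^*)$, the conclusion of Theorem \ref{main} fails again. Indeed, for $\Sigma=\{0\}$ and
\[
F(x)=-\langle x,h\rangle\langle x,A^*h\rangle+\tfrac12\langle h,A^*h\rangle\langle x,h\rangle^2,
\]
we have $\langle\nabla F(x),h\rangle=-\langle x,A^*h\rangle$, and $\langle q(t),h\rangle$ is constant by \eqref{weak}. We leave open the case $h\notin D(A^*)$. We also make no claim that \eqref{root} is optimal when $\dim X=1$ or $\operatorname{rank}Q<2m$.
\end{remark}

\section{Application}

Let $W$ be a real Brownian motion. For an $\R^d$-valued state $q(t,\vartheta)$ on the rod $0<\vartheta<\pi$, consider
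\begin{equation}\label{rod}
\begin{cases}
dq\in\big(\partial_{\vartheta\vartheta}q+\partial\Phi(q)+2\Psi'(\norm q_{L^2}^2)\,q+u\big)\,dt+G(q)\,dW,\\
q(t,0)=q(t,\pi)=0,\qquad q(0,\cdot)=x_0 .
\end{cases}
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(1)] $\Phi:\R^d\to\R$ is locally Lipschitz, and the elements of $\partial\Phi(y)$ have norm at most $C(1+|y|)$. This includes the piecewise affine thermostat potential of \cite[Section 5]{KDP}.
\item[(2)] $\Psi\in C^1(\R)$, with no restriction on its sign or growth.
\item[(3)] $G:\R^d\multimap\R^d$ has nonempty closed values, and for some $\nu\in(1/2,1]$,
\[
d_H(G(y),G(y'))\le L\big(|y-y'|^\nu+|y-y'|\big).
\]
\end{itemize}
For $d=1$, one may take $\Psi=\exp$ and the nonconvex multimap $G(y)=\{1-|y|^{3/5},1+|y|^{3/5}\}$.

Let $X=U=L^2((0,\pi),\R^d)$ and $B=\mathrm{Id}$, and let $A=\partial_{\vartheta\vartheta}$ with domain $H^2\cap H_0^1$. Then $\HS=X$. Define
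\begin{gather*}
F(x)=\int_0^\pi\Phi(x(\vartheta))\,d\vartheta+\Psi(\norm x^2),\\
\Sigma(x)=\{h\in X:h(\vartheta)\in G(x(\vartheta))\text{ for a.e. }\vartheta\}.
\end{gather*}
The function $F$ is Lipschitz on bounded sets, so (F) holds. By the Aubin--Clarke theorem \cite[Theorem 2.7.5]{Cla}, every element of $\partial F(x)$ has the form $f+2\Psi'(\norm x^2)x$ with $f(\vartheta)\in\partial\Phi(x(\vartheta))$ for a.e. $\vartheta$. Thus solutions of \eqref{HV2} solve \eqref{rod}.

The sets $\Sigma(x)$ are closed. Measurable selection of nearest points shows that they are nonempty and, with H\"older's inequality, that
\[
d_H(\Sigma(x),\Sigma(x'))\le L\big(\pi^{(1-\nu)/2}\norm{x-x'}^\nu+\norm{x-x'}\big).
\]
Hence ($\Sigma1$) and ($\Sigma2$) hold, and \eqref{rod} is approximately controllable by Theorem \ref{main}. More precisely, for a deterministic profile $z\in X$ and any $\epsilon>0$, some adapted square-integrable control has a solution with
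\[
\int_0^\pi|q(a,\vartheta)-z(\vartheta)|^2\,d\vartheta\le\epsilon\quad\text{almost surely}.
\]
The same conclusions hold for $\R^2=\mathbb C$ and the Schr\"odinger operator $A=i\partial_{\vartheta\vartheta}$, whose group is not compact.

\section{Appendix}

Here $C$ denotes constants that depend only on $M$. We use the equivalent norm $|x|_S=\sup_{t\ge0}\norm{S(t)x}$, which satisfies
\[
\norm x\le|x|_S\le M\norm x,\qquad|S(t)x|_S\le|x|_S .
\]
Given a positive function $s\in L^2(I)$ and a number $r>0$, put
\[
\theta(t)=\frac1{r^2}\int_0^ts(\tau)^2\,d\tau,\qquad\chi(l)=l^{1/4}+l .
\]

\begin{lemma}\label{chain}
For $\psi\in\mathcal A_s$, the process $Z(t)=\int_0^tS(t-\tau)\psi(\tau)\,dW(\tau)$ has a continuous modification, and $\psi\mapsto Z$ is a causal map. Put $Z(\tau,t)=Z(t)-S(t-\tau)Z(\tau)$, $H(0)=0$ and
\[
H(t)=\sup_{0\le\tau<t}\frac{|Z(\tau,t)|_S}{r\,\chi(\theta(t)-\theta(\tau))},\qquad t>0 .
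\]
Then $\sup_tH(t)<\infty$ almost surely, and $\E H(t)^{16}\le C$ for every $t\in I$.
\end{lemma}

\begin{proof}
We use Kolmogorov's chaining argument. Call $\theta(t)-\theta(\tau)$ the \emph{length} of $[\tau,t]$, and write $\norm\cdot_{16}$ for the norm of $L^{16}(\Omega)$. The variable $Z(\tau,t)$ is the integral of $S(t-\cdot)\psi$ over $[\tau,t]$. The Burkholder--Davis--Gundy inequality gives
\[
\big\||Z(\tau,t)|_S\big\|_{16}\le Cr(\theta(t)-\theta(\tau))^{1/2}.
\]
For $\tau\le\tau'\le t$ we have $Z(\tau,t)=S(t-\tau')Z(\tau,\tau')+Z(\tau',t)$, whence
\begin{equation}\label{subadd}
|Z(\tau,t)|_S\le|Z(\tau,\tau')|_S+|Z(\tau',t)|_S .
\end{equation}
Let $J\subset I$ be a closed interval of length $l>0$. Divide it into $2^n$ intervals of equal length, and let $K_n$ be the maximum of $|Z(\tau,t)|_S$ over these intervals $[\tau,t]$. Then $\norm{K_n}_{16}\le Cr2^{n/16}(2^{-n}l)^{1/2}$. It follows that
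\begin{equation}\label{KJ}
K(J):=2\sum_{n\ge0}(2^{-n}l)^{-1/4}K_n\quad\text{satisfies}\quad\norm{K(J)}_{16}\le Crl^{1/4}.
\end{equation}

Take first $J=I$. Put $Z^n(t)=S(t-t_n)Z(t_n)$, where $t_n$ is the last point of the $n$th partition not exceeding $t$. The paths of $Z^n$ are piecewise continuous with jumps at most $K_n$, and $\sup_t|Z^{n+1}(t)-Z^n(t)|_S\le K_{n+1}$. Since $\sum_nK_n<\infty$ almost surely, $Z^n$ converges uniformly to a continuous process. This limit is a modification of $Z$, because $Z(t)-Z^n(t)=Z(t_n,t)\to0$ in $L^2$.

If $\psi=\psi'$ before a stopping time $\tau$, the locality of the It\^o integral shows that the two convolutions agree at time $t$ almost surely on $\{t\le\tau\}$. Taking rational $t$ and using continuity proves causality.

Return to a general $J$. An interval $[\tau,t]$ whose endpoints are partition points is a union of nonoverlapping partition intervals, with at most two from each generation. None of them is longer than $[\tau,t]$. By \eqref{subadd} and continuity,
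\[
|Z(\tau,t)|_S\le K(J)(\theta(t)-\theta(\tau))^{1/4}\quad\text{for all }\tau<t\text{ in }J .
\]
In particular $\sup_tH(t)\le K(I)/r$. Now fix $t>0$, and let $J_j=\{\tau\in[0,t]:\theta(t)-\theta(\tau)\le2^j\}$ for $j\ge0$. Considering separately $\tau\in J_0$ and $\tau\in J_j\setminus J_{j-1}$, we get
\[
rH(t)\le K(J_0)+\sum_{j\ge1}2^{-3(j-1)/4}K(J_j).
\]
By \eqref{KJ}, $\norm{K(J_j)}_{16}\le Cr2^{j/4}$. Therefore $\norm{H(t)}_{16}\le C$.
\end{proof}

\begin{lemma}\label{funnel}
Let $s\in L^4(I)$ be positive and let $r>0$. There is a causal map $\mathcal D$ on $\mathcal A_s$ with the following property. For each $\psi\in\mathcal A_s$, the process $D=\mathcal D\psi$ satisfies $\sup_t\norm{D(t)}<r$ almost surely, and
\[
D(t)=\int_0^tS(t-\tau)w(\tau)\,d\tau+\int_0^tS(t-\tau)\psi(\tau)\,dW(\tau)
\]
for some $w\in\LF(I,X)$ with $\norm w_{\LF(I,X)}\le C\norm s_{L^4(I)}^2/r$.
\end{lemma}

\begin{proof}
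Let $Z$ and $H$ be as in Lemma \ref{chain}, and put $d(x)=1-|x|_S/r$. For an integer $N\ge2$, consider the pathwise equation
\begin{equation}\label{feedback}
\begin{gathered}
D(t)=Z(t)-\int_0^tS(t-\tau)\lambda(\tau)D(\tau)\,d\tau,\\
\lambda(\tau)=\theta'(\tau)\max\{d(D(\tau)),1/N\}^{-8}.
\end{gathered}
\end{equation}
The map $x\mapsto\max\{d(x),1/N\}^{-8}x$ is globally Lipschitz, and $\theta'=s^2/r^2$ is integrable. Hence \eqref{feedback} has a unique continuous solution, whose restriction to $[0,t]$ is a continuous function of $Z|_{[0,t]}$. This solution is adapted and depends causally on $\psi$.

Fix a path and a time $t$ such that $d(D)\ge1/N$ on $[0,t]$. We claim that
\begin{equation}\label{gap}
1/d(D(t))\le\max\{2,8H(t)\}.
\end{equation}
Put $\delta=d(D(t))$; we may assume that $\delta<1/2$. Since $d(D(0))=1$, there is a last time $t_0<t$ with $d(D(t_0))=2\delta$. On $[t_0,t]$ we have $1/N\le d(D)\le2\delta$, and so $\theta'\le(2\delta)^8\lambda$. Put $\Lambda(\tau)=\int_\tau^t\lambda$. Then $\theta(t)-\theta(\tau)\le(2\delta)^8\Lambda(\tau)$, and since $2\delta<1$,
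\begin{equation}\label{Zbound}
|Z(\tau,t)|_S\le4\delta^2rH(t)\chi(\Lambda(\tau)),\qquad t_0\le\tau\le t .
\end{equation}
The function
\[
Y(\tau):=S(t-\tau)D(\tau)+Z(\tau,t)=Z(t)-\int_0^\tau S(t-\tau')\lambda(\tau')D(\tau')\,d\tau'
\]
is absolutely continuous. It satisfies $Y(t)=D(t)$ and $Y'(\tau)=-\lambda(\tau)\big(Y(\tau)-Z(\tau,t)\big)$. Solving this linear equation, with $L=\Lambda(t_0)$, we obtain
\[
D(t)=e^{-L}\big[S(t-t_0)D(t_0)+Z(t_0,t)\big]+\int_{t_0}^t\lambda(\tau)e^{-\Lambda(\tau)}Z(\tau,t)\,d\tau .
\]
Take the norm $|\cdot|_S$, divide by $r$ and use \eqref{Zbound}. This gives
\[
1-\delta\le1-2\delta+4\delta^2H(t)\Big(e^{-L}\chi(L)+\int_0^Le^{-l}\chi(l)\,dl\Big).
\]
Since $\chi$ is increasing, the last factor is at most $\int_0^\infty e^{-l}\chi(l)\,dl\le2$. Thus $\delta\le8\delta^2H(t)$, which proves \eqref{gap}.

If $N>\max\{2,8\sup_tH(t)\}$, then \eqref{gap} shows that there is no first time at which $d(D)=1/N$. By uniqueness, the solution of \eqref{feedback} is almost surely independent of $N$ for large $N$. Define $\mathcal D\psi$ as this eventual value. It is continuous and adapted, it depends causally on $\psi$, and it satisfies \eqref{gap} for all $t$. In particular $\sup_t\norm{D(t)}<r$. Finally, $w=-\theta'\,d(D)^{-8}D$ satisfies
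\[
\norm{w(t)}\le\frac{s(t)^2}{r}\max\{2,8H(t)\}^8 .
\]
Lemma \ref{chain} gives $\E\norm{w(t)}^2\le Cs(t)^4/r^2$, and integration over $I$ completes the proof.
\end{proof}

\begin{lemma}\label{euler}
Let $\mathcal V$ be $X$ or an open ball centred at $0$. Let $\mathcal D$ be a causal map on $\mathcal A_s$ whose values are $\mathcal V$-valued processes. Let $g:I\times\Omega\times\mathcal V\to\HS$ be measurable for the product of the progressive $\sigma$-field and $\mathcal B(\mathcal V)$. Suppose that, for a.e. $(t,\omega)$, we have $\norm{g(t,\omega,x)}\le s(t)$ for all $x\in\mathcal V$. Then for each $\delta>0$ there is a progressively measurable $\mathcal V$-valued process $\xi$ such that $\psi=g(\cdot,\xi)$ satisfies $\norm{\mathcal D\psi-\xi}\le\delta$ a.e.
\end{lemma}

\begin{proof}
Start with $\tau_0=0$ and $\xi^0=0$. Given $\tau_j$ and $\xi^j$, put $D^j=\mathcal D(g(\cdot,\xi^j))$ and
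\[
\tau_{j+1}=a\wedge\inf\{t\ge\tau_j:\|D^j(t)-D^j(\tau_j)\|\ge\delta\}.
\]
Let $\xi^{j+1}$ equal $\xi^j$ on $[0,\tau_{j+1})$ and $D^j(\tau_{j+1})$ on $[\tau_{j+1},a]$. Define $\xi=\xi^j$ on $[0,\tau_{j+1})$ for every $j$, and $\xi=0$ from time $\sup_j\tau_j$ on. These definitions are consistent, and $\xi$ is progressively measurable.

Put $\psi=g(\cdot,\xi)\in\mathcal A_s$ and $D=\mathcal D\psi$. By causality, $D=D^j$ on $[0,\tau_{j+1}]$. Hence, on $[\tau_j,\tau_{j+1})$, we have $\xi=D(\tau_j)$ and $\norm{D-\xi}\le\delta$. If $\tau_j<a$ for all $j$, then $\norm{D(\tau_{j+1})-D(\tau_j)}=\delta$ for all $j$, which contradicts the continuity of $D$ on $I$. So almost surely $\tau_j=a$ for some $j$, and the lemma follows.
\end{proof}

\begin{lemma}\label{planar}
On any filtered probability space, let $y(t)=\int_0^tb\,d\tau+\mathcal M(t)$ be an $\R^2$-valued It\^o process. Assume that $\E\int_0^a|b|\,dt<\infty$ and that $\mathcal M$ is a continuous square-integrable martingale with $\mathcal M(0)=0$ and $d\langle\mathcal M^i,\mathcal M^j\rangle=\delta_{ij}\alpha\,dt$, where $\alpha>0$ a.e. For $r>0$ put $\kappa=r/(r+|y|)$. Then
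\[
\frac12\,\E\int_0^a\frac{\alpha\kappa^2}{|y|}\,dt\le\sqrt r\,\E|y(a)|^{1/2}+\E\int_0^a\kappa|b|\,dt<\infty,
\]
where the integrand on the left is $+\infty$ when $y=0$. In particular, $y\ne0$ a.e.
\end{lemma}

\begin{proof}
For $\delta>0$ and $x\in\R^2$, put $n(x)=(|x|^2+\delta^2)^{1/2}$ and $V=r\log(1+n/r)$. Then $0\le V\le\sqrt{rn}$ and $|\nabla V(x)|\le r/(r+|x|)$. In the plane, $|\nabla n|\le1$ and $\Delta n=2/n-|x|^2/n^3\ge1/n$. Therefore
\[
\Delta V\ge\frac r{(r+n)n}-\frac r{(r+n)^2}=\frac{r^2}{n(r+n)^2}.
\]
The stochastic integral in It\^o's formula for $V(y)$ has mean zero, since $\nabla V$ is bounded. Hence
\[
\frac12\,\E\int_0^a\frac{\alpha r^2}{n(y)(r+n(y))^2}\,dt\le\sqrt r\,\E\,n(y(a))^{1/2}+\E\int_0^a\kappa|b|\,dt .
\]
Let $\delta\to0$, using monotone convergence on the left and dominated convergence on the right.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ass} P. Assouad, Plongements lipschitziens dans $\R^n$, Bull. Soc. Math. France 111 (1983) 429--448.

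\bibitem{Bar} M. T. Barlow, One dimensional stochastic differential equations with no strong solution, J. London Math. Soc. (2) 26 (1982) 335--347.

\bibitem{BN} T. Berger, F. N\"uske, Funnel control for Langevin dynamics, arXiv:2211.07232.

\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{Cla} F. H. Clarke, Optimization and Nonsmooth Analysis, 2nd ed., SIAM, 1990.

\bibitem{DF} G. Da Prato, H. Frankowska, A stochastic Filippov theorem, Stochastic Anal. Appl. 12 (1994) 409--426.

\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, Cambridge University Press, 1992.

\bibitem{HP} V. Hern\'andez-Santamar\'{\i}a, L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.

\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

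\bibitem{IRS} A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{JAM} J. Jindal, S. Arora, M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv:2610.33634.

\bibitem{KS} A. Kulik, M. Scheutzow, Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach, Ann. Probab. 48 (2020) 3041--3076.

\bibitem{KDP} B. Kumbhakar, Deeksha, D. N. Pandey, Approximate controllability of stochastic hemivariational control problem in Hilbert spaces, arXiv:2504.13954 (April 2025).

\bibitem{LR} Y. Le Jan, O. Raimond, Integration of Brownian vector fields, Ann. Probab. 30 (2002) 826--873.

\bibitem{LiLu} Y. Li, L. Lu, Existence and controllability for stochastic evolution inclusions of Clarke's subdifferential type, Electron. J. Qual. Theory Differ. Equ. (2015), No. 59, 1--16.

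\bibitem{LLB} L. Lu, Z. Liu, M. Bin, Approximate controllability for stochastic evolution inclusions of Clarke's subdifferential type, Appl. Math. Comput. 286 (2016) 201--212.

\bibitem{LW1} Q. L\"u, Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

\bibitem{LW2} Q. L\"u, Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

\bibitem{LZ} Q. L\"u, X. Zhang, A concise introduction to control theory for stochastic partial differential equations, arXiv:2101.10678.

\bibitem{Mah} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, SIAM J. Control Optim. 42 (2003) 1604--1622.

\bibitem{MOS} S. Mig\'orski, A. Ochal, M. Sofonea, Nonlinear Inclusions and Hemivariational Inequalities, Springer, 2013.

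\bibitem{Sch} I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938) 522--536.

\bibitem{Tsi} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, Geom. Funct. Anal. 7 (1997) 1096--1142.

\bibitem{WY} S. Watanabe, T. Yamada, On the uniqueness of solutions of stochastic differential equations II, J. Math. Kyoto Univ. 11 (1971) 553--563.

\end{thebibliography}

\end{document}
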